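\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\imi}{{\rm i}}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1.}}\ }

\begin{document}
\title[Simulating the quasi-stationary workload]{The exact error of simulating the quasi-stationary workload of a L\'evy-driven queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the error of two algorithms that simulate the quasi-stationary workload $\mu$ of a queue by restarting busy periods from their own past. The input is a spectrally positive L\'evy process with negative mean whose cumulant function attains its minimum inside its domain, and the initial law has bounded support. After $n$ busy periods, the error of the Aldous--Flannery--Palacios algorithm is almost surely asymptotic, in total variation, to $\frac{3}{2\log n}(\mu-\mu*\mu)$. With step sizes $n^{-\alpha}$, $0<\alpha<1$, and averaged iterates, it is asymptotic to an explicit multiple of $(\mu-\mu*\mu)/\log^2n$. In both cases the error is proportional to the second-order quasi-stationary measure of Palmowski and Vlasiou.
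\end{abstract}
\maketitle

\section{Introduction}
Consider a fluid queue whose net input is a spectrally positive L\'evy process $X$. Write $Q(t)$ for the workload and $T$ for the first time at which the queue is empty. During the \emph{busy period} $[0,T)$, the workload is $X$ started from $Q(0)$. Our standing assumption is:

\smallskip\noindent
{\bf (SP)} The function $\psi(\theta):=\log\EE e^{\theta X(1)}$ attains a strictly negative minimum at a point $\vartheta>0$ in the interior of $\{\psi<\infty\}$.
\smallskip

Put $\lambda:=-\psi(\vartheta)$ and $\sigma^2:=\psi''(\vartheta)$. The queue has a continuum of quasi-stationary (QS) distributions \cite{Yam}. The minimal one, $\mu$, has Laplace transform $\tilde\mu(\beta)=\lambda/(\lambda+\psi(-\beta))$. Under an extra analyticity assumption, Mandjes et al.\ \cite{MPR} showed that $\mu$ is the limit law of $Q(t)$ given $T>t$ for the stationary queue. Palmowski and Vlasiou \cite{PV} found the next term. For the law of $Q(t)$, and in the sense of Laplace transforms, their result can be written as
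\begin{equation}\label{PV}
\PP(Q(t)\in\cdot\mid T>t)=\mu+\frac{\xi}{t}+o\Big(\frac1t\Big),\qquad \xi:=\frac{3}{2\lambda}(\mu-\mu*\mu).
\end{equation}
Here $\xi$ is the corresponding marginal of their \emph{second-order quasi-stationary measure}. They conclude that simulation by conditioning is slow, and point to the algorithms of Blanchet et al.\ \cite{BGZ} as efficient alternatives. We ask how much such algorithms gain for this queue, and what takes the place of $\xi$ in their error.

The algorithms are as follows. Let $\nu_0$ be a probability measure on $(0,\infty)$ with bounded support. At step $n$, draw $x_n$ from $\nu_{n-1}$ and run a new busy period from $x_n$. If $T_n$ is its length and $L_n$ its occupation measure, set
\begin{equation}\label{alg}
\nu_n:=\frac{\nu_{n-1}+\gamma_nL_n}{1+\gamma_nT_n}.
\end{equation}
The \emph{plain algorithm} of Aldous et al.\ \cite{AFP} takes $\gamma_n=1/t_{n-1}$, where $t_n:=t_0+T_1+\dots+T_n$ and $t_0>0$ is fixed. Thus $t_n\nu_n=t_0\nu_0+L_1+\dots+L_n$. The \emph{averaged algorithm} takes $\gamma_n=n^{-\alpha}$ with $0<\alpha<1$ and returns $\bar\nu_n:=n^{-1}\sum_{k<n}\nu_k$. This is the improvement proposed in \cite{BGZ}, except that \eqref{alg} normalizes where \cite{BGZ} projects onto a simplex.

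We prove under {\bf (SP)} that, almost surely and in total variation, the two algorithms satisfy
\begin{equation}\label{res}
\log n\,(\nu_n-\mu)\to\lambda\xi,\qquad\qquad
\log^2n\,(\bar\nu_n-\mu)\to\frac{\pi^2\vartheta^2\sigma^2}{3\alpha^2}\,\xi,
\end{equation}
respectively. No analyticity or non-lattice condition is needed. We do not treat inputs with negative jumps.

To compare \eqref{res} with \eqref{PV}, note that $\PP(T>t)$ decays at exponential rate $\lambda$. So $n$ independent runs allow conditioning up to about $t=\lambda^{-1}\log n$, where the bias is $\lambda\xi/\log n$. The plain algorithm therefore reproduces the bias of direct conditioning, with the same constant and on almost every path. The averaged algorithm gains exactly one more logarithm.

On finite state spaces the picture is very different. The plain algorithm converges at a polynomial rate \cite{AFP,BC}, and the averaged algorithm of \cite{BGZ} at rate $n^{-1/2}$. Convergence has been extended to compact spaces \cite{BCP}, to diffusions in bounded domains \cite{BCV}, and to non-compact spaces under Lyapunov conditions \cite{MV}. These extensions concern processes whose conditioned laws converge exponentially fast, unlike \eqref{PV}. When there are several QS distributions, the question of which one is selected is studied in \cite{BBG} for reinforced processes and in \cite{Tough,BD26} for Fleming--Viot systems. Our subject is the error term, and we know of no earlier result that identifies it for \eqref{alg} without a spectral gap.

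The closest methods come from branching processes. For the first limit in \eqref{res} we use the embedding of Athreya and Karlin \cite{AK} and the classical device of conditioning at an intermediate time \cite{AH}. For branching Brownian motion with absorption, a strong law was proved by Louidor and Saglietti \cite{LS} and an almost sure expansion by Hou et al.\ \cite{HRS}. The second limit is an instance of the cutoff effect predicted by Brunet and Derrida \cite{BD} and proved for the speed of noisy fronts in \cite{BG,MMQ}. We take from that literature the idea of comparing with a process killed outside a strip. Those theorems correct a single number, the speed, whereas \eqref{res} gives the correction to the whole profile.

Section \ref{prel} collects facts about one busy period. In Section \ref{main} we state two propositions and deduce the main results. The propositions are proved in Sections \ref{pf1} and \ref{pf2}, and Section \ref{ex} contains examples.

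\section{Preliminaries}\label{prel}
Write $m(f)=\int f\,dm$ and $m(f;A)=m(f\one_A)$, and put
\[
e_\theta(x):=e^{\theta x},\qquad V:=e_\vartheta,\qquad v:=\sigma^2/\lambda,\qquad \|m\|:=|m|(e_{\vartheta/2}).
\]
This norm dominates total variation and is submultiplicative under convolution. If $m$ has a density, $\|m\|_{p,\theta}$ denotes the $L^p$ norm of $e_\theta\,dm/dy$. The positive constants $c,C$ may change from line to line.

\head{Change of measure}
Let $\PP_x$ be the law of $X$ started at $x$, and let $\PP_x^*$ have density $e^{\vartheta(X(t)-x)+\lambda t}$ with respect to it up to time $t$. Under $\PP^*$, the process $X$ is centred with variance $\sigma^2$, and $-X$ has Laplace exponent $\varphi(z)=\psi(\vartheta-z)+\lambda$. Let $\Phi$ be the right inverse of $\varphi$. Let $W^{(q)}$ be the scale function, whose Laplace transform is $1/(\varphi-q)$, and put $m_q(dy):=e^{-\vartheta y}W^{(q)}(y)\,dy$. The resolvent formula \cite[Theorem 2.7]{KKR} states that, for $q>0$,
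\begin{equation}\label{resolvent}
R^x_q(dy):=e^{-\vartheta y}\int_0^\infty e^{-qt}\,\PP^*_x(X(t)\in dy,T>t)\,dt=\big(e^{-\Phi(q)x}m_q-e^{-\vartheta x}\delta_x*m_q\big)(dy).
\end{equation}
Comparing transforms gives $\mu=\lambda m_0$, $\|\mu\|<\infty$ and, for small $q$,
\begin{equation}\label{series}
m_q=\lambda^{-1}\sum_{j\ge0}(q/\lambda)^j\mu^{*(j+1)}.
\end{equation}

\head{The second-order measure}
We explain the form of $\xi$ in \eqref{PV}; the proofs use only its definition. By \cite[Proposition 5]{MPR}, the singular part at $q=-\lambda$ of the time transform of $\EE[e^{-\beta Q(t)};T>t]$ is that for $\beta=0$, multiplied by $q/(q-\psi(-\beta))$. At $q=-\lambda$ this factor has value $\tilde\mu$ and derivative $-(\tilde\mu-\tilde\mu^2)/\lambda$. Termwise inversion multiplies the derivative by $\Gamma(-\frac12)/(\Gamma(-\frac32)t)=-3/(2t)$, which gives $\xi/t$. The transform displayed in the preprint of \cite{PV} differs from this by a constant factor.

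\head{One busy period}
Let $L:=\int_0^T\delta_{X(t)}\,dt$, $G(x,\cdot):=\EE_xL$ and $K:=\lambda G$. Since $\Phi(\lambda)=\vartheta$, \eqref{resolvent} gives
\begin{equation}\label{green}
G(x,dy)=\big(W_0(y)-W_0(y-x)\big)\,dy,
\end{equation}
where $W_0$ is the scale function of $-X$ under $\PP$. It vanishes on $(-\infty,0)$ and is bounded, continuous and strictly increasing on $[0,\infty)$. The function $K1(x)=\lambda x/|\psi'(0)|$ is linear and $\mu(K1)=1$. Hence
\begin{equation}\label{xiK}
\xi(1)=0,\qquad \xi(K1)=-3/(2\lambda).
\end{equation}

\begin{lemma}\label{one}
{\rm (i)} We have $G(x,[2,3])\ge c(x\wedge1)$, $G(x,(0,1))\le C(x\wedge1)$ and $\EE_xT^2\le CV(x)$. For $f\ge0$,
\[
Gf\le C\int f\,dy,\qquad \EE_xL(f)^2\le C\,Gf(x)\int f\,dy .
\]
{\rm (ii)} Let $1<p\le2$, with $\theta$ and $p\theta$ in a small fixed neighbourhood of $\vartheta$. Put $\omega(\theta):=\lambda/|\psi(\theta)|-1=O((\theta-\vartheta)^2)$. Then $Ke_\theta\le(1+\omega(\theta))e_\theta$; in particular $KV\le V$. Moreover $L$ has a density almost surely, and
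\[
\|mK\|_{p,\theta}\le(1+\omega(\theta))\|m\|_{p,\theta},\qquad \|m\|\le C\|m\|_{p,\theta},\qquad \EE_x\|L\|_{p,\theta}^p\le Ce^{p\theta x},
\]
with $C$ independent of $p$ and $\theta$.
\end{lemma}

\begin{proof}
The kernel $K$ is dominated by convolution with $\lambda\int_0^\infty\PP_0(X(t)\in\cdot)\,dt$, which integrates $e_\theta$ to $1+\omega(\theta)$. This and Young's inequality give the bounds on $Ke_\theta$ and $mK$. H\"older's inequality compares the norms. Part (i) follows from \eqref{green}, from $KV\le V$ and from Kac's formula $\EE_xL(f)^2=2G(fGf)(x)$.

For an interval $A$, (i) gives $\EE_x(L(A)/|A|)^2\le CG(x,A)/|A|$. The squared $L^2$ norms of the dyadic averages of $L$ increase under refinement and have mean at most $C\EE_xT$. So $L$ has a density, and Fatou's lemma gives $\EE_xL(y)^2\,dy\le CG(x,dy)$. Since $u^p\le u+u^2$ for $u\ge0$, we get $\EE_x\|L\|^p_{p,\theta}\le CGe_{p\theta}(x)\le Ce^{p\theta x}$.
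\end{proof}

\section{Main results}\label{main}
After rescaling, both algorithms are noisy versions of the semigroup $S_r:=e^{r(K-I)}$. We begin with its expansion. Let $h(x):=xV(x)$, and let $d(m)$ be the $\|\cdot\|$-distance from $m$ to the linear span of $\mu$ and $\xi$.

\begin{proposition}\label{kernel}
Assume {\bf (SP)} and let $r\to\infty$.

\noindent{\rm (i)} Uniformly in $x>0$, we have $d(\delta_xS_r)\le Cr^{-8/5}S_r1(x)+Ce^{-r^{1/10}}V(x)$.

\noindent{\rm (ii)} Uniformly in $0<x\le r^{1/4}$, and up to errors $O(e^{-cr}V(x))$,
\[
S_r1(x)=\frac{1+o(1)}{\sqrt{2\pi v}}\,r^{-3/2}h(x),\qquad
\Big\|\delta_xS_r-S_r1(x)\Big(\mu+\frac{\lambda\xi}{r}\Big)\Big\|=o(r^{-5/2})\,h(x).
\]
\end{proposition}

\begin{theorem}\label{plain}
Assume {\bf (SP)} and let $\nu_0$ have bounded support. For the plain algorithm, almost surely, $t_n\sim n/\lambda$ and
\[
\big\|\log n\,(\nu_n-\mu)-\lambda\xi\big\|\to0 .
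\]
\end{theorem}

\begin{proof}
Perform step $n$ at time $\tau_n$, where $\tau_0=0$ and the variables $\lambda t_{n-1}(\tau_n-\tau_{n-1})$ are independent standard exponentials, independent of the algorithm. Put $\Lambda_s:=t_n\nu_n$ for $\tau_n\le s<\tau_{n+1}$. This is a branching process: at rate $\lambda\Lambda_s(dx)$ it gains the occupation measure of a busy period started at $x$. Generation $j$ has mean measure $\Lambda_0K^js^j/j!$ at time $s$. Since $KV\le V$, there is no explosion. The measure $\eta_s:=e^{-s}\Lambda_s$ has mean $\eta_0S_s$, and $\eta_s(V)$ is a nonnegative supermartingale, hence almost surely bounded.

Fix $p>1$ close to $1$, with $\omega(p\vartheta)<p-1$. The difference $\eta_s-\eta_uS_{s-u}$ is the compensated sum of the jumps $e^{-w}LS_{s-w}$ at times $w\in(u,s]$. Apply the Burkholder--Davis--Gundy inequality to its density at each point, and integrate. Lemma \ref{one} gives
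\begin{equation}\label{noise}
\EE\|\eta_s-\eta_uS_{s-u}\|_{p,\vartheta}^p\le C\int_u^se^{-(p-1)w}\,\EE\eta_w(e_{p\vartheta})\,dw\le Ce^{-cu}.
\end{equation}

Since $X(t\wedge T)$ is a $\PP^*$-martingale and $X(T)=0$, we have $Kh=h$. So $\eta_s(h)$ is a martingale. For $\theta$ slightly larger than $\vartheta$ we have $L(h)\le C\|L\|_{p,\theta}$ and $\omega(p\theta)<p-1$. The computation in \eqref{noise} then bounds this martingale in $L^p$, so its limit $H$ is positive with positive probability. The same holds for the family descending from any one busy period. The measure $\Lambda_0$ starts infinitely many independent, identically distributed such families. Hence $H>0$ almost surely.

Let $s$ run through the grid $\{j^{1/4}:j\ge1\}$, and put $u=s^{1/5}$ and $r=s-u$. The mean of $\eta_u(h;x>r^{1/4})$ is at most $Ce^{Cu-cr^{1/4}}$. By the Borel--Cantelli lemma, both this quantity and $\|\eta_s-\eta_uS_r\|$ are almost surely $O(s^{-3})$. Integrating Proposition \ref{kernel}(ii) against $\eta_u$ yields
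\begin{equation}\label{cont}
\Lambda_s(1)\sim\frac{H}{\sqrt{2\pi v}}\,e^ss^{-3/2},\qquad
\Big\|\frac{\Lambda_s}{\Lambda_s(1)}-\mu-\frac{\lambda\xi}{s}\Big\|=o(1/s)
\end{equation}
along the grid. Consecutive grid points $s<s'$ satisfy $s'-s=O(s^{-3})$. Another application of \eqref{noise} gives, almost surely,
\[
\|\Lambda_{s'}-\Lambda_s\|\le(e^{s'-s}-1)\Lambda_s(V)+O(e^{s}s^{-3})=O(e^ss^{-3}).
\]
As $\Lambda_s$ increases with $s$, \eqref{cont} holds along all real $s$. Finally, $\lambda\int_0^{\tau_n}\Lambda_s(1)\,ds$ is a sum of $n$ independent standard exponentials. So \eqref{cont} gives $n\sim\lambda t_n$ and $\tau_n\sim\log n$.
\end{proof}

The limit $\lambda\xi=\frac32(\mu-\mu*\mu)$ depends on the input only through $\mu$. Since $\nu_n*\nu_n\to\mu*\mu$, the leading error can be removed without knowing anything about the model.

\begin{corollary}
In the setting of Theorem \ref{plain}, put $\epsilon_n=3/(2\log n)$. Then, almost surely,
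\[
\|(1-\epsilon_n)\nu_n+\epsilon_n\,\nu_n*\nu_n-\mu\|=o(1/\log n).
\]
\end{corollary}

We turn to the averaged algorithm. Put $a_n:=\gamma_n/(\lambda+\gamma_n)$ and $s_n:=a_1+\dots+a_n$. Starting from a large $n_1$, define
\[
\ell_j:=\alpha\log n_j,\qquad b_j:=(\log\ell_j)^2,\qquad n_{j+1}:=\min\{n:s_n\ge s_{n_j}+\ell_j^2\}.
\]
Then $n_{j+1}-n_j\asymp n_j^\alpha\ell_j^2$ and $j\asymp n_j^{1-\alpha}/\ell_j^2$, so $\ell_j\asymp\log j$. We call $[n_j,n_{j+1}]$ \emph{block} $j$, and $[n_j,n_{j+\lfloor b_j^2\rfloor})$ \emph{window} $j$.

A sequence of events $E_j$ is \emph{rare} if $\sum_{j\le J}\PP(E_j)=O(J/\log^NJ)$ for every $N$. A statement indexed by $j$ holds \emph{typically} if its failure is rare. Events of probability at most $\ell_j^Ce^{-b_j}$ are rare. If $E_j$ is rare, so is $\bigcup_{|i|\le\ell_j}E_{j+i}$.

\begin{proposition}\label{window}
Assume {\bf (SP)}, let $\nu_0$ have bounded support, and let $\gamma_n=n^{-\alpha}$ with $0<\alpha<1$. Let $\hat\nu_j$ be the average of $\nu_i$ over window $j$. For each $\epsilon>0$, typically
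\[
\big\|\ell_j^2(\hat\nu_j-\mu)-\tfrac13\pi^2\vartheta^2\sigma^2\,\xi\big\|\le\epsilon .
\]
\end{proposition}

\begin{theorem}\label{averaged}
Under the assumptions of Proposition \ref{window}, almost surely and in total variation,
\[
\log^2n\,(\bar\nu_n-\mu)\to\frac{\pi^2\vartheta^2\sigma^2}{3\alpha^2}\,\xi .
\]
\end{theorem}

\begin{proof}
Fix $\epsilon$, and call $j$ bad if the inequality in Proposition \ref{window} fails. Apply Markov's inequality and the Borel--Cantelli lemma along $J=2^i$. Almost surely, only $O(J/\log^4J)$ of the indices $j\le J$ are bad.

Partition $[n_1,\infty)$ into consecutive windows. A window that starts below $n$ has $O(n^\alpha\log^3n)$ elements, and its index is $O(n^{1-\alpha}/\log^2n)$. So the bad windows and the last, incomplete one cover $O(n/\log^3n)$ of the indices below $n$. Each of these indices changes $\bar\nu_n-\mu$ by at most $2/n$ in total variation. On the other windows we use Proposition \ref{window}. The average of $\ell_j^{-2}$ over the indices below $n$ is asymptotic to $(\alpha\log n)^{-2}$. It remains to let $\epsilon\downarrow0$ along a sequence.
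\end{proof}

\section{Proof of Proposition \ref{kernel}}\label{pf1}
For $x>r^{3/5}$, take $\theta=\vartheta-r^{-1/2}$. Then $\|\delta_xS_r\|\le e^{r\omega(\theta)+\theta x}\le Ce^{-r^{1/10}}V(x)$, which gives (i). From now on $x\le r^{3/5}$.

The map $q\mapsto R_q^x$ is analytic on $\Re q>0$, with $\|R_q^x\|\le1/\Re q$. For $n\ge1$,
\[
K^n(x,\cdot)=V(x)\frac{\lambda^n}{(n-1)!}\,(-\partial_q)^{n-1}R^x_q\big|_{q=\lambda}.
\]
Cauchy's formula therefore gives
\[
\delta_xS_r=e^{-r}\delta_x+\frac{V(x)}{2\pi\imi}\oint e^{rq/(\lambda-q)}R_q^x\,dq,
\]
with the contour running clockwise around $\lambda$. The Bernstein function $\Phi$ is analytic on $\Re q>0$, and $\Phi(q)\sim\sqrt{2q}/\sigma$ at $0$. So \eqref{resolvent} and \eqref{series} remain valid for small $q$ in that half-plane, and $R^x_q$ is bounded there. We may thus integrate over the circle $|q-\lambda|=\lambda$. On it, $\Re\,q/(\lambda-q)=-\Re q/\lambda$. Hence all but a short fixed arc through $0$ contributes $O(e^{-cr})$ to the integral.

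Let $\iota\in\{0,1\}$. The difference $R^x_q-(e^{-\Phi(q)x}-\iota)m_q$ is analytic and bounded near $q=0$, uniformly in $x$. Its integral over the arc is $O(e^{-cr})$. Indeed, we can move the arc to the left of $0$, and $\Re\,q/(\lambda-q)<0$ outside the disc with diameter $[0,\lambda]$.

In the remaining term substitute $q=\varphi(z)$, and put
\[
\chi(z):=\varphi(z)/(\lambda-\varphi(z))=vz^2/2+O(z^3).
\]
The integrand is now analytic near $z=0$. The path joins two conjugate points with imaginary parts $\mp w_0$, where $w_0>0$ is small. We deform it to the segment $[z_0-\imi w_0,z_0+\imi w_0]$, with $0\le z_0=o(1)$, and two horizontal pieces. On these pieces $\Re\chi$ is convex and at most $-c$ at both ends, so they contribute $O(e^{-cr})$. By \eqref{series},
\begin{equation}\label{expansion}
\frac{\delta_xS_r}{V(x)}=\sum_{j\ge0}B_j\,\mu^{*(j+1)}+O(e^{-cr}),\qquad
B_j:=\frac{1}{2\pi\imi\,\lambda^{j+1}}\int_{z_0-\imi w_0}^{z_0+\imi w_0}e^{r\chi}(e^{-zx}-\iota)\,\varphi^j\varphi'\,dz .
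\end{equation}
Define
\[
\mathsf g(x,r):=\frac{v}{2\pi\imi}\int_{z_0+\imi\mathbb R}e^{rvz^2/2}(e^{-zx}-\iota)\,z\,dz=\frac{x\,e^{-x^2/(2vr)}}{r\sqrt{2\pi vr}}.
\]

If $x\le\sqrt r$, take $z_0=0$ and $\iota=1$. For $z=\imi w$ we have $|e^{r\chi}|\le e^{-crw^2}$ and $|e^{-zx}-1|\le x|w|$. Rescaling $w$ by $\sqrt r$ gives, uniformly in $x$,
\[
B_0=\mathsf g+o(xr^{-3/2}),\qquad B_1=\partial_r\mathsf g+o(xr^{-5/2}).
\]
The terms with $j\ge2$ have total norm $O(xr^{-7/2})$.

If $\sqrt r<x\le r^{3/5}$, take $z_0=x/(vr)$ and $\iota=0$. For $z=z_0+\imi w$,
\[
r\chi(z)-zx=-x^2/(2vr)-rvw^2/2+O(rz_0^3+r|w|^3).
\]
Here $rz_0^3\to0$ and $z_0\ge c/\sqrt r$. The same rescaling gives $B_0\sim\mathsf g$ and $B_1=O(z_0^2\mathsf g)$. The terms with $j\ge2$ have total norm $O(z_0^4\mathsf g)=O(r^{-8/5}\mathsf g)$.

In both cases, taking total masses in \eqref{expansion} gives $S_r1(x)/V(x)=(1+o(1))\mathsf g+O(e^{-cr})$. Also
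\[
B_0\mu+B_1\mu*\mu=(B_0+B_1)\mu-\tfrac23\lambda B_1\xi .
\]
This proves (i). For $x\le r^{1/4}$ we have $\partial_r\mathsf g\sim-3\mathsf g/(2r)$, and (ii) follows. \qed

\section{Proof of Proposition \ref{window}}\label{pf2}
We drop the index $j$ from $\ell_j$ and $b_j$, and take $j$ large. Note that $\ell^C=e^{o(b)}$ and $b^C=o(\ell^c)$. Over window $j$ and the preceding block, $a_i\asymp e^{-\ell}$ is constant up to a factor $1+O(e^{-c\ell})$, while $\ell$ and $b$ change by $o(1)$.

A single busy period has weight about $e^{-\ell}$, so one expects the algorithm to miss the tail of $\mu$ beyond $\ell/\vartheta$. We show that its growth rate is indeed that of the queue killed at this level. We also show that $\nu_i$ is on average close to the line $\mu+\mathbb R\xi$. The growth rate then determines the point on that line.

\head{A linear recursion}
Let $\FF_n$ be generated by the first $n$ steps, and put
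\[
M_n:=\prod_{i\le n}\big(1+a_i(\lambda T_i-1)\big),\qquad \eta_n:=M_n\nu_n,\qquad Z_n:=\eta_n(V),\qquad Y_n:=\log\nu_n(V)\ge0 .
\]
Then \eqref{alg} becomes
\begin{equation}\label{lin}
\eta_n=(1-a_n)\eta_{n-1}+a_n\lambda M_{n-1}L_n .
\end{equation}
The conditional mean of the right-hand side is $\eta_{n-1}((1-a_n)I+a_nK)$, so $Z_n$ is a supermartingale. For a kernel $A$, write
\[
P_{k,k'}[A]:=\prod_{k<i\le k'}\big((1-a_i)I+a_iA\big).
\]
In each block we fix a \emph{grid} of $O(\ell^2)$ indices, including both endpoints, along which $s_i$ increases by at most $1$ at a time. By \eqref{lin},
\begin{equation}\label{grid}
\eta_{i'}\ge c_0\,\eta_i\qquad\text{whenever }0\le s_{i'}-s_i\le1,
\end{equation}
for a constant $c_0>0$.

\head{Survival in a strip}
Let $T_D$ be the exit time from $(0,D)$. Let $K_D$ be defined as $K$, with $T_D$ in place of $T$, and put $\kappa_D:=\pi^2v/(2D^2)$. The next lemma is a small deviation estimate in the style of \cite{Mog}.

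\begin{lemma}\label{strip}
For $0<\epsilon<1$ there is $C$ such that the following holds for $D\ge C$, $k\le k'$ and $r=s_{k'}-s_k$.

\noindent{\rm (i)} If $\Delta$ is an interval of length $D$, then $P_{k,k'}[\one_\Delta K]V\le Ce^{-(1-\epsilon)\kappa_Dr}V$.

\noindent{\rm (ii)} The function $f:=P_{k,k'}[K_D]\one_{(0,D)}$ satisfies
\[
f(x)\ge D^{-C}e^{-(1+\epsilon)\kappa_Dr}(x\wedge1)V(x)
\]
for $0<x\le2$. If $r\ge\epsilon D^2$, the same holds for $C\le x\le D-C$.
\end{lemma}

\begin{proof}
Brownian motion with variance $v$ stays in $(0,D)$ for time $AD^2$, $A\ge1$, with probability at most $Ce^{-\pi^2vA/2}$. Started in the middle half, it does so and ends in the middle half with probability at least $ce^{-\pi^2vA/2}$. We take $A$ so large that these constants can be absorbed in the exponent. For large $D$, Donsker's theorem transfers both bounds to the processes below, uniformly in the starting point.

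(i) The kernel $K(x,dy)V(y)/V(x)$ is dominated by that of a centred random walk with variance $v$. By the Markov property, this walk stays in $\Delta$ for $N$ steps with probability at most $Ce^{-(1-\epsilon/2)\kappa_DN}$. Here $N$ is a sum of independent Bernoulli$(a_i)$ variables, so $\EE e^{-uN}\le\exp(-r(1-e^{-u}))$. This gives (i).

(ii) We have $f(x)=V(x)\EE^*_x[e^{-\vartheta X(\tau)};T_D>\tau]$, where $\tau$ is independent of $X$ and is a sum of $N$ exponentials of rate $\lambda$. We claim that
\begin{equation}\label{chain}
\EE^*_x[e^{-\vartheta X(t)};T_D>t]\ge D^{-C}e^{-(1+\epsilon/3)\kappa_D\lambda t}
\end{equation}
when $\lambda t\ge\epsilon D^2/2$ and $x\in[C,D-C]\cup[2,3]$.

Suppose that $X$ is at a distance in $[R,2R]$ from an endpoint, with $R$ large. By Donsker's theorem, with probability at least $c$ it moves in time $c'R^2$ to a distance in $[2R,4R]$, while the distance stays in $[R/4,5R]$. The same holds with target $[R/2,R]$. So $O(\log D)$ moves lead from $x$ to the middle half, and from there to a bounded set. For small $c'$ they take total time less than $t/2$. We spend the time between these two passages in the strip, using the first paragraph. If $x\in[2,3]$, we prepend one move of bounded duration to the first admissible scale. This proves \eqref{chain}.

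For $x\in[2,3]$, \eqref{chain} extends to all $t\ge0$: it is clear for bounded $t$, and otherwise we shrink $D$ until $\lambda t=\epsilon D^2/2$. Since $\lambda\EE\tau=r$, Jensen's inequality gives the bound on $f$ in $[2,3]$. Chebyshev's inequality for $\tau$ gives it in $[C,D-C]$. For $x\le2$, condition on the first application of $K_D$, if there is one. As $\PP_x(T_D<T)\le x/D$, Lemma \ref{one} gives $K_D(x,[2,3])\ge cx-Cx/D\ge cx/2$.
\end{proof}

\head{Two comparisons}
We now transfer these estimates to the random measures $\eta_i$.

\begin{lemma}\label{compare}
In the setting of Lemma \ref{strip}, let $k\ge n_j$ and $r\le\ell^3$. Let $y,\beta\ge0$ and $\bar M>0$ be $\FF_k$-measurable.

\noindent{\rm (i)} Let $\Omega$ be the event that $x_i<y+D$ and $\eta_{i-1}(V;(0,y])\le\beta$ for all $k<i\le k'$. Then
\[
\EE[Z_{k'}\one_\Omega\mid\FF_k]\le Ce^{-(1-\epsilon)\kappa_Dr}Z_k+r\beta .
\]
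{\rm (ii)} Put $F(x):=\max\{f(x-w):w=y,y+1,\dots\}$. Outside an event of probability $C\ell^3e^{-2b}$, the inequality $\max_{k\le i\le k'}M_i\le\bar M$ implies
\[
M_{k'}\ge\eta_k(F)-e^b\Big(e^{\vartheta D-\ell}\,\bar M\,\min\{e^{\vartheta D}\bar M,\ e^{-\vartheta y}Z_k\}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
(i) Let $\Delta=(y,y+D)$ and $V_i:=P_{i,k'}[\one_\Delta K]V\le V$. Let $\Omega_i$ be defined as $\Omega$, with $i$ in place of $k'$. By \eqref{lin},
\[
\EE[\eta_i(V_i)\one_{\Omega_i}\mid\FF_{i-1}]\le\big(\eta_{i-1}(V_{i-1})+a_i\beta\big)\one_{\Omega_{i-1}}.
\]
Iterate and apply Lemma \ref{strip}(i).

(ii) Let $f_i:=P_{i,k'}[K_D]\one_{(0,D)}\le V\one_{(0,D)}$, and let $F_i$ be the corresponding maximum over shifts. If the shift $w$ attains the maximum in $F_{i-1}(x)$, spatial homogeneity gives
\[
F_{i-1}(x)\le(1-a_i)F_i(x)+a_iK[f_i(\cdot-w)](x).
\]
Let $w_i$ be the smallest such shift for $x=x_i$, and put $A_i:=L_i(f_i(\cdot-w_i))\le L_i(F_i)$. Then \eqref{lin} gives
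\[
\eta_i(F_i)-\eta_{i-1}(F_{i-1})\ge a_i\lambda M_{i-1}\big(A_i-\EE[A_i\mid\FF_{i-1}]\big).
\]
By Lemma \ref{one},
\[
\EE[A_i^2\mid\FF_{i-1}]\le Ce^{\vartheta D}\min\{e^{\vartheta D},e^{-\vartheta y}\nu_{i-1}(V)\}.
\]
Multiply the martingale differences by $\one\{M_{i-1}\le\bar M\}$ and apply Chebyshev's inequality to their sum, conditionally on $\FF_k$. The claim follows from $\sum a_i^2\le C\ell^3e^{-\ell}$, $\EE[Z_i\mid\FF_k]\le Z_k$ and $F_{k'}\le1$.
\end{proof}

\head{Control of the tails}
The main step is to show that $\nu_i$ neither collapses to $0$ nor puts too much mass far out. Let $g(x):=x\wedge1$.

\begin{lemma}\label{tails}
Typically, for all $i\le i'$ in block $j$,
\[
{\rm (a)}\ \ \nu_i(g)\ge e^{-2b},\qquad {\rm (b)}\ \ M_{i'}\ge e^{-3b}M_i,\qquad {\rm (c)}\ \ Y_i\le23b .
\]
\end{lemma}

\begin{proof}
(a) Let $U_i:=1/\nu_i(g)-1$. Write $z=\nu_{i-1}(g)$, $\gamma=\gamma_i$ and $A=L_i([2,3])$. By \eqref{alg},
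\[
U_i\le U_{i-1}\Big(1-\frac{\gamma A}{z+\gamma A}\Big)+\frac{\gamma L_i((0,1))}{z}.
\]
Conditionally on $\FF_{i-1}$, the Cauchy--Schwarz inequality and Lemma \ref{one} give
\[
\EE\frac{\gamma A}{z+\gamma A}\ge\frac{\gamma(\EE A)^2}{z\EE A+\gamma\EE A^2}\ge c(\gamma\wedge z).
\]
Hence
\begin{equation}\label{drift}
\EE[U_i\mid\FF_{i-1}]\le U_{i-1}+C\gamma-c\,U_{i-1}(\gamma\wedge z).
\end{equation}
If $U_{i-1}\ge e^b$, then $U_{i-1}z\ge1/2$, so $U_{i-1}(\gamma\wedge z)\ge\gamma e^b$. Let $E_j$ be the event that $U\ge e^b$ throughout block $j$. Summing \eqref{drift} gives
\[
\sum_{j\le J}e^{b_j}\ell_j^2\,\PP(E_j)\le CJ\ell_J^2,
\]
so $E_j$ is rare. Thus $U$ typically falls below $e^b$ somewhere in block $j-1$. From the first such index, apply the maximal inequality to the nonnegative supermartingale $U_i+C\sum_{i<m\le n_{j+1}}\gamma_m$. This gives (a).

(b) Apply Lemma \ref{compare}(ii) to every pair $k\le k'$ of grid points, with $y=0$, $\vartheta D=\ell/4$ and $\bar M=M_k/c_0$. Lemma \ref{strip} gives $F\ge\ell^{-C}g$. By (a), typically every such pair with $\max_{[k,k']}M\le M_k/c_0$ satisfies
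\[
M_{k'}\ge(\ell^{-C}e^{-2b}-Ce^{b-\ell/4})M_k .
\]
If $[i,i']$ contains no grid point, (b) follows from \eqref{grid}. Otherwise let $k'$ be the last grid point in $[i,i']$, and let $k$ be one at which $M$ is largest. By \eqref{grid} this pair qualifies, $M_k\ge c_0M_i$ and $M_{i'}\ge c_0M_{k'}$. This gives (b).

(c) Let $k_0=n_j$ and $k_2=n_{j+1}$. Let $k_1$ be a grid point with $s_{k_1}-s_{k_0}=\ell^2/2+O(1)$. Write $Y=Y_{k_0}$. The estimates are homogeneous in $\eta$, so we divide by $M_{k_0}$ and take $M_{k_0}=1$, $Z_{k_0}=e^Y$. Typically, throughout the block,
\begin{equation}\label{basic}
Z_i\le e^{Y+b},\qquad Z_{k_2}\le e^bZ_{k_1},\qquad \vartheta x_i<Y_{i-1}+\ell+b .
\end{equation}
The first two bounds are the maximal inequality. The third is Markov's inequality for $V(x_i)$, applied to $O(\ell^2e^\ell)$ indices. Together with (b), they give $Y_i\le Y+4b$ in the block. We claim that typically
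\begin{equation}\label{descent}
Y\ge14b\quad\Longrightarrow\quad Y_{k_2}\le Y-b .
\end{equation}

Suppose that $Y\ge14b$ and $Y_{k_2}>Y-b$. Then (b) and \eqref{basic} give
\begin{equation}\label{contra}
M_{k_2}\le e^{2b},\qquad \max_{[k_0,k_2]}M\le e^{5b},\qquad Z_{k_1}\ge e^{Y-5b},\qquad \vartheta x_i<Y+\ell+5b .
\end{equation}
Apply Lemma \ref{compare}(i) on $[k_0,k_1]$, with $\vartheta y=Y+\ell-30b$, $\vartheta D=35b$ and $\beta=e^{Y-7b}$. Here $\kappa_Dr\ge c\ell^2/b^2$. So the event $\Omega\cap\{Z_{k_1}\ge e^{Y-5b}\}$ has probability at most $C\ell^2e^{-2b}$, and we may assume that $\Omega$ fails. By \eqref{contra} and \eqref{grid}, some grid point $k\le k_1$ then has
\[
\eta_k(V;\ \vartheta x\le Y+\ell-30b)\ge c_0e^{Y-7b}.
\]
The region $\vartheta x\le Y-13b$ contributes at most $M_ke^{Y-13b}\le e^{Y-8b}$. Therefore
\[
\eta_k(V;\ Y-13b<\vartheta x\le Y+\ell-30b)\ge ce^{Y-7b}.
\]

Now apply Lemma \ref{compare}(ii) on $[k,k_2]$, simultaneously for all grid points $k\le k_1$. Take $\vartheta y=Y-14b$, $\vartheta D=\ell-15b$ and $\bar M=e^{5b}$. In the last region, $x-y$ is at distance at least $b/\vartheta$ from both ends of $(0,D)$. Also $r\asymp D^2$. So Lemma \ref{strip} gives $F(x)\ge\ell^{-C}V(x-y)$ there, and
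\[
M_{k_2}\ge\ell^{-C}e^{7b}-e^b\big(e^{-15b}e^{5b}e^{15b}\big)^{1/2}>e^{2b}.
\]
This contradicts \eqref{contra} and proves \eqref{descent}.

Put $\phi_j:=(Y_{n_j}-18b_j)^+$. By \eqref{descent} and the bound $Y_{k_2}\le Y+4b$, we have $\phi_{j+1}\le(\phi_j-b_j)^+$ outside a rare event $E'_j$. On every path, \eqref{lin} gives
\[
\phi_{j+1}-\phi_j\le C\ell^2+\log^+(Z_{k_2}/Z_{k_0}),
\]
and the last term exceeds $u$ with probability at most $e^{-u}$. Hence
\[
\EE\phi_{j+1}-\EE\phi_j\le-\PP(\phi_j\ge b_j)+C\ell_j^2\,\PP(E_j')+e^{-\ell_j^2}.
\]
Since $\EE\phi_1<\infty$, summation shows that $\{Y_{n_j}\ge19b_j\}$ is rare. As typically $Y_i\le Y+4b$, this gives (c).
\end{proof}

\head{The growth rate}
Let $[k,k')$ be window $j$, so that $r=s_{k'}-s_k\sim b^2\ell^2$. Put $\kappa:=\pi^2v\vartheta^2/2$. By Lemma \ref{tails}, \eqref{basic} and the maximal inequality, typically throughout the window
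\[
Y_i\le24b,\qquad \vartheta x_i<\ell+26b,\qquad M_i\le Z_i\le e^{25b}M_k .
\]
Take $y=\beta=0$ and $\vartheta D=\ell+26b$ in Lemma \ref{compare}(i). By Markov's inequality, typically
\[
M_{k'}/M_k\le e^{O(b)-(1-\epsilon)\kappa_Dr}.
\]
Next take $y=0$, $\vartheta D=\ell-b^3$ and $\bar M=e^{25b}M_k$ in Lemma \ref{compare}(ii). With Lemma \ref{tails}(a), typically
\[
M_{k'}/M_k\ge e^{-O(b)-(1+\epsilon)\kappa_Dr}-e^{O(b)-b^3/2}.
\]
In both cases $\kappa_Dr\sim\kappa b^2$. Thus typically $|\log(M_{k'}/M_k)+\kappa b^2|\le2\epsilon\kappa b^2$.

On the other hand,
\[
\log(M_i/M_{i-1})=a_i(\lambda T_i-1)+O(a_i^2(1+T_i^2)),\qquad \EE[\lambda T_i\mid\FF_{i-1}]=\nu_{i-1}(K1).
\]
On $\{Y_{i-1}\le24b\}$, Lemma \ref{one} gives $\EE[T_i^2\mid\FF_{i-1}]\le Ce^{24b}$. Insert the indicators of these events. The martingale terms and the quadratic terms then have sums with $L^1$ norm $O(e^{-\ell/3})$ over the window. Since $a_i$ is constant up to a factor $1+O(e^{-c\ell})$, typically
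\[
\log(M_{k'}/M_k)=r\big(\hat\nu_j(K1)-1\big)+O(1).
\]
We conclude that typically
\begin{equation}\label{rate}
\big|\ell^2(\hat\nu_j(K1)-1)+\kappa\big|\le3\epsilon\kappa .
\end{equation}

\head{The shape}
Put $Z_*:=Z_{n_{j-1}}$. By Lemma \ref{tails} and the maximal inequality, typically throughout blocks $j-1$ and $j$,
\begin{equation}\label{sandwich}
e^{-29b}Z_*\le M_m\le Z_m\le e^bZ_* .
\end{equation}
For $i$ in block $j$, choose a deterministic index $k$ with $\rho:=s_i-s_k=\ell^{7/4}+O(1)$. On the event \eqref{sandwich}, the difference $\eta_i-\eta_kP_{k,i}[K]$ equals
\[
N_i:=\sum_{k<m\le i}a_m\lambda M_{m-1}\one\{M_{m-1}\le e^bZ_*\}\,(L_m-\nu_{m-1}G)\,P_{m,i}[K].
\]
Take $p=1+\ell^{-7/8}$ and $\theta=\vartheta/p$. By Lemma \ref{one}, $P_{m,i}[K]$ has norm at most $e^{\rho\omega(\theta)}\le C$ for $\|\cdot\|_{p,\theta}$. Martingale differences $D_m$ satisfy $\EE|\sum D_m|^p\le2\sum\EE|D_m|^p$ for $1\le p\le2$ \cite{vBE}. Applying this to the density of $N_i/Z_*$ at each point gives
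\[
\EE\|N_i/Z_*\|^p_{p,\theta}\le Ce^{(p-1)b}\sum_{k<m\le i}a_m^p\,\EE[Z_{m-1}/Z_*]\le C\ell^2e^{-\ell^{1/8}}.
\]
By Markov's inequality, the average of $\|N_i\|/Z_*$ over block $j$ is typically at most $e^{-\ell^{1/9}}$.

The kernels $P_{k,i}[K]$ and $S_\rho$ are mixtures of the powers of $K$. The mixing laws are that of a sum of Bernoulli variables and the Poisson law with the same mean. Their $\ell^1$ distance is at most $2\sum a_m^2$ \cite{LeCam}. As $\|\eta_kK^n\|\le Z_k$ for all $n$,
\[
\|\eta_kP_{k,i}[K]-\eta_kS_\rho\|\le C\ell^2e^{-\ell}Z_k .
\]
Integrate Proposition \ref{kernel}(i) against $\eta_k$ and divide by $M_i$. On the event \eqref{sandwich}, this gives
\[
d(\nu_i)\le C\ell^{-14/5}+Ce^{29b}\|N_i\|/Z_* .
\]
The function $d$ is a seminorm, so typically $d(\hat\nu_j)\le C\ell^{-14/5}$. Since $\hat\nu_j$ and $\mu$ have mass $1$ and $\xi$ has mass $0$, there is a real number $\zeta_j$ with
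\[
\|\hat\nu_j-\mu-\zeta_j\xi\|\le C\ell^{-14/5}.
\]
Test this against $K1$, which is bounded by a multiple of $e_{\vartheta/2}$. By \eqref{xiK} and \eqref{rate}, typically
\[
\ell^2\zeta_j=\tfrac23\lambda\kappa+O(\epsilon)=\tfrac13\pi^2\vartheta^2\sigma^2+O(\epsilon).
\]
As $\epsilon$ is arbitrary, the proposition follows. \qed

\section{Examples}\label{ex}
For every input satisfying {\bf (SP)}, the limit in Theorem \ref{plain} is $\frac32(\mu-\mu*\mu)$. In particular, the plain algorithm underestimates the mean of $\mu$ by a fraction asymptotic to $3/(2\log n)$. At $n=10^9$ this leading term is still about $7\%$. The limit in Theorem \ref{averaged} is $\kappa\alpha^{-2}(\mu-\mu*\mu)$, where $\kappa=\pi^2\vartheta^2\sigma^2/(2\lambda)$.

\begin{example}[The $M/M/1$ queue]
With arrival rate $\varrho<1$ and unit mean service times, $\psi(\theta)=\varrho\theta/(1-\theta)-\theta$. Hence $\vartheta=1-\sqrt\varrho$, $\lambda=\vartheta^2$ and $\sigma^2=2/\sqrt\varrho$. This gives $\kappa=\pi^2/\sqrt\varrho$.
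\end{example}

\begin{example}[The $M/D/1$ queue]
Here $\psi(\theta)=\varrho(e^\theta-1)-\theta$, so $\vartheta=-\log\varrho$, $\lambda=\varrho-1-\log\varrho$ and $\sigma^2=1$. If $Q(0)=x$, then $Q(t)\in x-t+\mathbb Z$ on $\{T>t\}$. The conditioned law therefore cannot converge to the absolutely continuous law $\mu$. Both theorems still apply, with $\kappa=\pi^2\log^2\varrho/(2\lambda)$.
\end{example}

\begin{example}[Linear Brownian motion]
For $X(t)=B(t)-t$ we have $\vartheta=\sigma^2=1$, $\lambda=1/2$ and $\mu(dy)=ye^{-y}\,dy$. Almost surely and in total variation, the two algorithms satisfy
\[
\log n\,(\nu_n-\mu)\to\frac32\Big(y-\frac{y^3}{6}\Big)e^{-y}\,dy,\qquad
\log^2n\,(\bar\nu_n-\mu)\to\frac{\pi^2}{\alpha^2}\Big(y-\frac{y^3}{6}\Big)e^{-y}\,dy .
\]
Both put too much mass below $\sqrt6$ and too little above it.
\end{example}

\end{document}
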